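# A Coupling Proof for the Flow Model of System Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sullivan showed that a flow model on a binary decision diagram computes system reliability, which turns redundancy allocation into a mixed integer linear program. The theorem concerns independent components, a nondecreasing structure function, and a diagram in which no path tests a component twice. We give a short proof under the original hypotheses, using neither linear programming duality nor a recursion for the reliabilities of subdiagrams. Every feasible flow describes an inspection of the system that may overlook functioning components, and overlooking components cannot make a failed system appear to function. Sullivan's two further theorems, on tight constraints and on serially connected k-out-of-n subsystems with identical components in each subsystem, follow in a few lines each.

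## 1 Introduction

Redundancy allocation asks which components should be installed to make a system as reliable as possible. The objective is nonlinear in the installation decisions. Sullivan [7] linearized it by sending one unit of flow through a binary decision diagram (BDD, see [1]) for the system. The main result of that paper, [7, Theorem 1], states that for each fixed design the resulting linear program has the design's reliability as its optimal value.

The only earlier proof known to us is the one in [7]. It defines a recursive family of random variables, one for each subdiagram, and proves a lemma comparing the two successors of each vertex. It then constructs an optimal dual solution by backward induction and applies strong duality. That route can be shortened by verifying the dual solution directly, but the recursion and the comparison lemma are still needed.

Our proof dispenses with the recursion, the lemma and the dual program. We realize every feasible flow as the edge probabilities of a random path, defined on the same probability space as the component states. The upper bound then comes from one application of monotonicity to the structure function itself.

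Other linearizations are related. As noted in [7], proportional flow constraints were used earlier by O'Hanley, Scaparra and García [6]. Haus, Michini and Laumanns [5] also derive an exact mixed integer program from BDDs. Their constraints enforce the bottom-up probability recursion as an equality, so their validity argument does not cover the present model, in which flow may be diverted away from high edges.

The tools we use are classical. Reading a flow as a randomized policy is standard for Markov decision processes [2]. Comparing Bernoulli variables through common uniform variables is the usual monotone coupling of percolation theory [4], and uniform variables drive a decision tree in [3, Section 2]. The interpretation of one *optimal* flow as path probabilities, and its determination in topological order, appear in [7] as part of the treatment of Theorem 2 there. Our contribution is to apply that interpretation to *all feasible* flows and to couple them, which proves the main theorem directly. No result from these sources is assumed below.

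### 1.1 Problem Definition

We follow the notation of [7]. Let $C$ be a finite set of components and $X\subseteq\{0,1\}^C$ the set of admissible designs, where $x_c=1$ means that $c$ is installed. The Bernoulli variable $A_c$, with mean $p_c\in[0,1]$, indicates that $c$ functions if installed. Given a structure function $\phi:\{0,1\}^C\to\{0,1\}$, the reliability of design $x$ is

$$R(x)=P[\phi(A\cdot x)=1],$$

where the product is taken coordinatewise. We make three assumptions.

**Assumption 1.** The variables $A_c$, $c\in C$, are independent.

**Assumption 2.** The function $\phi$ is nondecreasing.

**Assumption 3.** A BDD representing $\phi$, in the sense of Section 1.2, is given.

In [7], every component is also assumed to be relevant. We do not need this.

### 1.2 BDD Notation and Properties

A BDD has a finite set $V$ of internal vertices, a root $v^*\in V$, and two terminals $s$ and $f$. Each $v\in V$ has a label $c(v)\in C$, a *high* edge to $h(v)\in V\cup\{s\}$, and a *low* edge to $\ell(v)\in V\cup\{f\}$. We require the first two of the three properties assumed in [7].

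**Property 1.** The diagram has no directed cycle.

**Property 2.** No directed path contains two vertices with the same label.

The *realized path* of $a\in\{0,1\}^C$ starts at $v^*$ and leaves each internal vertex $v$ that it meets by the high edge if $a_{c(v)}=1$, and by the low edge otherwise. The BDD *represents* $\phi$ if, for every $a$, this path ends at $s$ exactly when $\phi(a)=1$.

## 2 Model Validity

Let $y_u$ and $z_u$ be the flows on the high and low edges out of $u\in V$. Put $b_{v^*}=1$ and $b_u=0$ for $u\ne v^*$, and abbreviate the inflow at $u$ by

$$I_u=I_u(y,z)=b_u+\sum_{v:h(v)=u}y_v+\sum_{v:\ell(v)=u}z_v .$$

Model (8) of [7] is

$$\max_{x\in X,\ y,z\ge 0}\ \sum_{v:h(v)=s}y_v, \tag{1a}$$

$$\text{s.t.}\quad y_u+z_u=I_u,\quad\forall u\in V, \tag{1b}$$

$$y_u\le p_{c(u)}I_u,\quad\forall u\in V, \tag{1c}$$

$$y_u\le p_{c(u)}x_{c(u)},\quad\forall u\in V. \tag{1d}$$

**Theorem 1** (Sullivan [7, Theorem 1]). Under Assumptions 1–3, for each fixed $x\in X$, the optimal value of Model (1) is $R(x)$.

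*Proof.* Put $q_c=p_cx_c$, and let $\xi_c$, $c\in C$, be independent and uniform on $[0,1)$. Set $a_c=1$ if $\xi_c<q_c$ and $a_c=0$ otherwise. By Assumption 1, $a$ is distributed as $A\cdot x$, so $P[\phi(a)=1]=R(x)$.

For $\theta\in[0,1]^V$, let $\Gamma_\theta$ be the path from $v^*$ to a terminal that leaves each $u$ it meets by the high edge exactly when $\xi_{c(u)}<\theta_u$. Let $F_\theta=(y,z)$ list the probabilities with which $\Gamma_\theta$ uses the edges. Then $I_u(F_\theta)$ is the probability that $\Gamma_\theta$ visits $u$, and the objective value of $F_\theta$ is the probability that it ends at $s$. Whether it visits $u$ depends only on the variables $\xi_{c(v)}$ for proper ancestors $v$ of $u$. By Property 2, these do not include $\xi_{c(u)}$. Hence $F_\theta$ solves

$$y_u=\theta_uI_u,\qquad z_u=(1-\theta_u)I_u,\qquad\forall u\in V. \tag{2}$$

It is the only solution, because Property 1 lets us compute $y_u$ and $z_u$ from (2) in topological order.

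*The value $R(x)$ is attained.* Take $\theta_u=q_{c(u)}$. Then (2) gives (1b) and (1c). It also gives (1d), because the probability $I_u$ is at most 1. The path $\Gamma_\theta$ is the realized path of $a$, so the objective value of $F_\theta$ is $R(x)$.

*No feasible flow does better.* Let $(y,z)$ be feasible. By (1c) if $x_{c(u)}=1$, and by (1d) if $x_{c(u)}=0$, we have $0\le y_u\le q_{c(u)}I_u$. So we may choose $\theta_u\in[0,q_{c(u)}]$ with $y_u=\theta_uI_u$. By (1b), $(y,z)$ solves (2), and therefore equals $F_\theta$.

Set $a'_c=1$ if $\Gamma_\theta$ leaves a vertex labeled $c$ by its high edge, and $a'_c=0$ otherwise. By Property 2, $\Gamma_\theta$ is the realized path of $a'$. Moreover $a'\le a$, since taking the high edge at $u$ requires $\xi_{c(u)}<\theta_u\le q_{c(u)}$. By Assumption 2,

$$\sum_{v:h(v)=s}y_v=P[\phi(a')=1]\le P[\phi(a)=1]=R(x).\qquad\square$$

Maximizing over $x\in X$ shows that Model (1) solves the redundancy allocation problem. The proof has also identified an optimal flow, which gives the second theorem of [7].

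**Theorem 2** (Sullivan [7, Theorem 2]). Under Assumptions 1–3, for each fixed $x\in X$, exactly one feasible flow makes (1c) tight whenever $x_{c(u)}=1$ and (1d) tight whenever $x_{c(u)}=0$. This flow is optimal, and its entries are the probabilities with which the realized path of $A\cdot x$ uses the edges.

*Proof.* Together with (1b), the tightness conditions are System (2) with $\theta_u=q_{c(u)}$. We showed above that this system has a unique solution, that the solution is optimal, and that it lists the edge probabilities of the realized path. $\square$

The following example shows what the coupling does to a suboptimal flow.

**Example 1** (A 2-out-of-3 System). Install three components of reliability $1/2$, of which at least two must function, so that $R(x)=1/2$. Table 1 gives a BDD with root 1 and a feasible flow. The threshold $\theta_u$ is below its maximum only at vertex 2.

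Table 1: A suboptimal flow and its thresholds.

| $u$ | $c(u)$ | $h(u)$ | $\ell(u)$ | $y_u$ | $z_u$ | $\theta_u$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 2 | 3 | 1/2 | 1/2 | 1/2 |
| 2 | 2 | $s$ | 4 | 1/8 | 3/8 | 1/4 |
| 3 | 2 | 4 | $f$ | 1/4 | 1/4 | 1/2 |
| 4 | 3 | $s$ | $f$ | 5/16 | 5/16 | 1/2 |

The optimal flow of Theorem 2 has $y_2=y_4=1/4$. The flow in the table sends *more* than this into $s$ from vertex 4, so an edge-by-edge comparison would fail. Its total, however, is $1/8+5/16=7/16$. The missing $1/16$ is the probability of the event

$$\xi_1<\tfrac12,\qquad \tfrac14\le\xi_2<\tfrac12,\qquad \xi_3\ge\tfrac12 .$$

On this event the system functions, but the path overlooks component 2 and ends at $f$.

## 3 Specification to the Symmetric Model

The strengthened formulation in [7] rests on an explicit optimal flow for $m$ subsystems in series. Subsystem $i$ has candidate components $[i,1],\dots,[i,U_i]$, all of reliability $r_i$, and it functions when at least $k_i$ of them are installed and functioning. Here $1\le k_i\le U_i$.

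The BDD of [7] has a vertex $[i,j]^t$, labeled $[i,j]$, for all integers $j,t$ with $0\le j-t<k_i$ and $0\le t-1\le U_i-k_i$. Its root is $[1,1]^1$, and its edges are as follows.

- The high edge of $[i,j]^t$ leads to $[i,j+1]^t$ if that vertex exists. Otherwise it leads to $[i+1,1]^1$, or to $s$ if $i=m$.
- The low edge leads to $[i,j+1]^{t+1}$ if that vertex exists, and to $f$ otherwise.

Thus $[i,j]^t$ records that $j-t$ ones and $t-1$ zeros have been read in subsystem $i$. Write $b(k,K,p)=\binom Kk p^k(1-p)^{K-k}$ for $0\le k\le K$, and $b(k,K,p)=0$ for other $k$.

**Theorem 3** (Sullivan [7, Theorem 3]). Suppose that the components of this system are independent and that, for each $i$, the design $x$ installs exactly $[i,1],\dots,[i,n_i]$. In the optimal flow of Theorem 2, let $w_i$ be the inflow at $[i,1]^1$. Then every vertex $u=[i,j]^t$ satisfies

$$I_u=w_i\,b\big(j-t,\ \min\{j-1,n_i\},\ r_i\big),\qquad y_u=r_ix_{ij}I_u,\qquad z_u=(1-r_ix_{ij})I_u. \tag{3}$$

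*Proof.* The realized path visits $u$ exactly when it visits $[i,1]^1$ and precisely $j-t$ of the components $[i,1],\dots,[i,j-1]$ are installed and functioning. Indeed, with this count it has read fewer than $k_i$ ones and at most $U_i-k_i$ zeros, so it has not yet left subsystem $i$.

The first event has probability $w_i$ and depends only on earlier subsystems. The second is independent of it and has the binomial probability shown, because $\min\{j-1,n_i\}$ of these components are installed. This gives $I_u$, and (2) gives $y_u$ and $z_u$. $\square$

Separating the cases $j\le n_i$ and $j>n_i$ in (3) yields Equations (18a) and (18b) of [7].

## 4 Conclusions

We have proved that Sullivan's flow model is valid by comparing two random component states, the true state $a$ and the observed state $a'\le a$. Property 2 makes each test independent of the route leading to it and makes the observed state consistent with the path. Monotonicity of $\phi$ enters only in the final inequality. The same construction gives the tight solution and the flows of the symmetric model without further induction. All of these arguments concern binary designs, and they do not address the strength of the continuous relaxation, which [7] found can be weak.
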